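\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{\bf Deterministic Solvers for Uniformly Elliptic Stochastic Games\\
in Three Dimensions Need Superlinearly Many Bellman Backups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental methods for stochastic optimal control aim to spend only a few Bellman backups on each state of a Markov chain approximation. We show that deterministic algorithms cannot always do so when the controller faces an adversary, even if the noise is uniformly nondegenerate. There are constants $c,\nu>0$ such that, for infinitely many $n$, every deterministic algorithm needs $n^{1+c}$ backups in the worst case to find the value, at one state and to constant accuracy, of a zero-sum game on a three-dimensional cubic grid with $n$ states. The games have driftless nearest-neighbor transitions, each of probability at least $\nu/2$. The algorithm may choose its backups adaptively and compute without limit between them. Thus no deterministic multigrid, Newton or asynchronous method that sees the equation only through evaluations has nearly linear cost on all uniformly elliptic discrete Isaacs equations. In contrast, nearly linearly many backups suffice in the plane, and in every fixed dimension when there is one player. The hard games have a continuous control set and coefficients that vary on the scale of the mesh. Randomized algorithms are not covered.
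\end{abstract}

\section{Introduction}

The Markov chain approximation method~\cite{KD} replaces a controlled diffusion by a controlled chain on $n$ states. The basic operation on this chain is the Bellman backup, which solves the one-step problem at one state. With nondegenerate noise in dimension $d$ and transitions at the scale of the mesh, value iteration needs about $n^{2/d}$ backups per state. In deterministic planning, by comparison, RRT$^*$ examines only $O(\log n)$ neighbors per sample~\cite{KF}.

Huynh, Karaman and Frazzoli~\cite{HKF} designed the iMDP algorithm to bring this economy to stochastic control. It updates $\Theta(n^\theta)$ states per new sample, asynchronously, for any chosen $\theta\in(0,1]$. The price of a small $\theta$ is a holding time that shrinks slowly. Related algorithms treat differential games~\cite{MZKF}. These works raise a basic question: can a sufficiently clever schedule solve the discrete problem at full resolution with $n^{o(1)}$ backups per state?

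Several results suggest that it can. The value of a fixed policy can be computed in almost linear time~\cite{AJSS}. With one player, a theorem of Dong et al.~\cite{DJLPY} implies that logarithmically many backups per state are enough. Under the Cordes condition, which is automatic in the plane, the equation is a controlled perturbation of the Poisson equation (see~\cite{SS}). Multigrid methods often show nearly linear cost in experiments, for one player and for two~\cite{Hoppe,AD,HW}. Newton's method converges locally at a quadratic rate for sufficiently regular equations~\cite{GGKTZ}.

The closest lower bounds concern other questions. Chow and Tsitsiklis~\cite{CT} bound the information needed to approximate a continuous problem, which measures how many states are necessary. The bound of~\cite{EPRY} for monotone fixed points counts evaluations of a general map, with no elliptic structure. Such evaluations can be surprisingly powerful: polynomially many in the dimension and in the number of digits suffice for any sup-norm contraction~\cite{CLY}. We know of no earlier lower bound $n^{1+c}$ for a monotone discretization of a uniformly elliptic equation. One obstacle is that a proposed solution can be checked with $n$ backups, so hiding data at unvisited states cannot give more than $n$.

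The main contribution of this paper is a negative answer for two players in three dimensions (Theorem~\ref{thm:main}). It holds for the seven-point stencil, with a fixed ellipticity constant and no drift, and for every deterministic algorithm that accesses the game through backups. Together with the positive results above, it shows that on cubic grids the number of backups depends polynomially on whether there is a second player, and that three is the first dimension beyond the plane where this happens. The bound is a worst-case statement over mesh-dependent coefficients, and our constants $c$ and $\nu$ are very small.

The proof builds a hierarchy of cubes. Each cube stores a table of signs and contains smaller cubes that fill a fixed fraction of its volume. To read one entry of its table, an algorithm must read many entries per smaller cube. Iterating a constant gap between decision and certificate complexity is a familiar device for decision trees~\cite{Savicky,GPW}, and hiding an answer along a path recalls~\cite{EPRY}. The sensitivity of three-dimensional nondivergence equations to fine-scale coefficients is known from~\cite{Nad,Saf}. The new step is to realize such a recursion inside one elliptic equation, without losing ellipticity from level to level.

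Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:easy} records the two easy cases. Section~\ref{sec:construction} describes the construction, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:conclusions} concludes. Proofs are given in the Appendix.

\section{Problem Definition}\label{sec:problem}

\paragraph*{Discrete Equations}
Let $S_N=\{x\in\ZZ^d:|x|_\infty<N\}$ and $n=|S_N|$. Write
\[
\Delta_lJ(x)=\tfrac12\big(J(x+e_l)+J(x-e_l)\big)-J(x),\qquad \Delta J=(\Delta_1J,\dots,\Delta_dJ).
\]
We consider the equation
\begin{equation}\label{eq:main}
F_x(\Delta J(x))=0\quad(x\in S_N),\qquad J=0\ \text{ outside }S_N,
\end{equation}
where $|F_x(0)|\le1$. It is \emph{$\nu$-elliptic} if, for all $x$ and all $q,q'\in\RR^d$, there is a probability vector $a$ with entries at least $\nu$ such that $F_x(q)-F_x(q')=a\cdot(q-q')$. It then has a unique solution $J^*$.

\paragraph*{Relationship with Stochastic Control}
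The model case is
\[
F_x(q)=\min_u\max_{u'}\big\{g(x,u,u')+a(x,u,u')\cdot q\big\}.
\]
The controller pays $g$, and the state moves to $x\pm e_l$ with probability $a_l/2$. On the mesh $h=1/N$ with holding time $h^2$, these steps have exactly the mean and covariance of $dx=\operatorname{diag}(a)^{1/2}dw$. The function $J^*$ is the value of the exit-time game. With only one player, all the $F_x$ are concave or all are convex.

\paragraph*{Backups}
A \emph{backup} takes a state $x$ and any $q\in\RR^d$, and returns the germ of $F_x$ at $q$. In particular it returns the value, the directional derivatives and, in the convex case, a subgradient. An algorithm may choose each pair $(x,q)$ from all earlier answers. The vectors used at different states need not come from one grid function. Only backups are counted.

\section{Two Cases with Nearly Linear Cost}\label{sec:easy}

The following consequences of known methods show which features a hard instance must have. The first is the Cordes argument on a grid.

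\begin{proposition}\label{prop:plane}
For $d=2$, a $\nu$-elliptic equation can be solved to sup-norm error $\varepsilon\le1/2$ with $O(\nu^{-1}n\log(n/\varepsilon))$ backups.
\end{proposition}

For the second, we use~\cite[Theorem 1.2]{DJLPY}. Consider a sum of convex $\mathcal L$-Lipschitz functions, the $i$th depending on $d_i$ coordinates, and a point within distance $\mathcal R$ of a minimizer. Put $s=\sum d_i$. Then the sum can be minimized to error $\eta\mathcal L\mathcal R$ with $O(s\log(s/\eta))$ subgradient queries to its terms. The queries are defined by centroids and barriers of known convex sets, so no randomness is needed when computation is free.

\begin{proposition}\label{prop:convex}
Fix $d$. A $\nu$-elliptic equation with all $F_x$ convex, or all concave, can be solved to sup-norm error $\varepsilon\le1/2$ with $O(n\log(n/\varepsilon))$ backups.
\end{proposition}

\section{The Construction}\label{sec:construction}

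From now on $d=3$, the third axis is vertical, and distances are in the sup norm. Put
\[
L=400,\qquad \Sigma=500,\qquad P=8\Sigma,\qquad D=4P,\qquad \beta=10^{-7}.
\]
Fix an integer $R\ge10^7LP/\beta$, and set
\[
W=6D\cdot100^R,\qquad H=1000PW^2,\qquad K=HP,\qquad Q=RH/100 .
\]
We then choose, in this order, a small tolerance $\epsilon$, a large scale ratio $\rho$, a small clearance $r$, a large integer $N_0$, and a small $\delta$. None of them depends on the number of levels $k$. Let
\[
N_j=N_0\rho^j,\qquad r_j=rN_j,\qquad w_j=\delta^3N_j,\qquad \lambda_j=W^{j-k},\qquad N=N_k .
\]

\subsection{Primitive Components}

\subsubsection{Tables and Windows}
A \emph{table} is a map $T:\ZZ\to\{\pm1\}$. An integer $z$ is a \emph{positive key} of $T$ if $T=1$ on $[z-\Sigma,z+\Sigma]$, and a \emph{negative key} if $T=-1$ there. Let $\sigma$ be the $P$-periodic table equal to $1$ on $[0,P/2)$ and to $-1$ on $[P/2,P)$. Its key $P/4$ is positive and its key $-P/4$ is negative.

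A \emph{window} is an array of signs $T_i(z)$, $1\le i\le2K$, $-W\le z<W$, with $T_i(z)=\sigma(z)$ for $|z|>W/2$. A \emph{positive witness} is a sequence of integers $\xi_1,\dots,\xi_{2K}$ such that
\begin{itemize}
\item $|\xi_{i+1}-\xi_i|\le1$, and $\xi_i$ is a positive key of row $i$;
\item the average of the first $K$ terms is in $[D,3D]$, and that of the last $K$ is in $[-3D,-D]$.
\end{itemize}
A \emph{negative witness} uses negative keys and exchanges the two intervals.

\subsubsection{Groups}
A \emph{group} is a finite network. Its \emph{outer path} consists of
\[
\text{terminal},\ \text{connector}_{-L-1},\ \text{stage}_{-L},\ \text{connector}_{-L},\ \dots,\ \text{stage}_{L},\ \text{connector}_{L},\ \text{terminal}.
\]
A connector has $W$ nodes. A stage is an \emph{inner path} of $2K-1$ nodes that joins the two adjacent connector nodes. Only its middle node lies on the outer path. Every nonterminal node $i$ has two neighbors $i^-$ and $i^+$. They are taken in the outer path for connector nodes, and in the inner path for all stage nodes. There are $m\le8LK$ nonterminal nodes. The middle node of stage $0$ is the \emph{center}.

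Label the $W+1$ outer edges that meet a connector $A,B,A,\dots,A$. Label the $2K$ edges of each inner path alternately as well. Each nonterminal node then has an $A$-neighbor and a $B$-neighbor. Given $p\in(0,1)$, give outer $A$-edges length $2p$ and outer $B$-edges length $2(1-p)$. Give inner edges these lengths multiplied by $2p/K$. This places the nodes at positions $t_i$ in an interval $[0,\ell]$, with the center at $\ell/2$, and
\begin{equation}\label{eq:positions}
t_i=(1-p)\,t_{A\text{-neighbor}}+p\,t_{B\text{-neighbor}} .
\end{equation}

\subsubsection{Rails}
A \emph{rail} is an axis-parallel segment. The walk will be made to follow a rail until it reaches an end. A \emph{leg} from a point $x$ to a point $y$ is a rail that has one end at $y$, contains $x$, and continues far beyond $x$. A walk started at $x$ is then likely to stop at $y$. Legs allow us to steer a martingale.

\subsection{Description of the Game}

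\paragraph*{Modules}
A \emph{module} of level $j$, centered at the origin, has a \emph{frame} made of the cube $[-N_j,N_j]^3$ and seven vertical rails called \emph{posts}. Four posts run along the vertical edges, and two along the lines $x_1=0$, $x_2=\pm N_j$. They protrude above and below the cube to twelve distinct heights $\theta N_j$, with fixed rational $\theta$ and $1.3<|\theta|<1.9$. The seventh post runs from the origin up to height $2N_j$. Its point at height $1.2N_j$ is the \emph{input}. The thirteen post ends outside the cube are the \emph{outputs}. The four on the mid-face posts have type $B$, and the other nine have type $A$.

At level $0$, four more rails join the origin to the centers of the side faces. The origin is a \emph{hidden state}.

At level $j+1$, let $b$ be the least even integer with $b^3\ge m$, and let $\rho$ be $8b$ times a power of two. Divide $[-N_{j+1}/2,N_{j+1}/2]^3$ into cells of side $8N_j$, and these into $G=(\rho/8b)^3$ blocks of $b^3$ cells. Each block holds one group. Each nonterminal node of the group is a level-$j$ module, called a \emph{child}, placed within $N_j/100$ of the center of its own cell. We add the following rails, with every leg continuing $N_{j+1}/4$ beyond its starting point.
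\begin{enumerate}
\item \emph{A tree.} The first rail passes through the origin in direction $1$. Each end of a rail is near the midpoint of a new rail, with directions cycling through $1,2,3$. The rails bisect the central cube successively, and the ends of the last vertical rails are near the centers of the $G$ blocks. The tree runs close to cell edges. It is so nearly symmetric that successive gambler's ruins reach each final end with probability less than $2/G$.
\item \emph{Hubs.} Each node, including the terminals, has a vertical line near a cell edge inside its block. Two rails of length $N_{j+1}/4$ on this line share an end, called the \emph{exit}. For a child, the exit is at the height of its input. For a terminal, it is near a horizontal cell face in the block.
\item \emph{Links.} A link is a sequence of horizontal legs at one height. Links lead from the outputs of type $A$ or $B$ of a child to the hub of its neighbor of that type. From the six side posts they use directions $2,1,2$, with a short first move towards the plane $x_2=0$ of the child. From the seventh post they use directions $1,2$. A link with directions $1,2$ leads from each final end of the tree to the hub of the center of its group. A link with directions $2,1$ leads from the exit of each child's hub to its input.
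\item \emph{Terminal rails.} In each group, a rail in direction $1$ passes through the exit of one terminal, and a rail in direction $2$ through the exit of the other. Both end on the side faces of the cube.
\end{enumerate}
Choose the offsets of the children and all other free coordinates to be generic rational multiples of $N_j$. Then there are no unintended contacts. Indeed, horizontal rails lie in the gaps between layers of child cubes, and the new vertical rails lie near cell edges. Different links and terminal rails have different heights, which also differ from those of the horizontal tree rails. A horizontal rail can meet a vertical one only if they share the transversal coordinate. Apart from the intended meetings, this happens only for the first leg from a side post, which stops short of the other posts of that child, and within the tree, whose branches lie in disjoint boxes.

We use the same design at every level, and $N_0$ clears all denominators. The \emph{top module} has level $k$. We remove its frame, prolong its terminal rails beyond its cube, and call its origin the input. The interior of its cube is $S_N$.

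\paragraph*{Transition Probabilities}
A \emph{junction} is an end of a rail, or a point where a post crosses the top or bottom of its cube. Choose $r$ so that distinct junctions, and disjoint rails or faces, belonging to levels $j$ and $j+1$ are more than $10r_{j+1}$ apart. The same is required of a junction and a rail or face that does not contain it. Take $N_0$ so large that $r_0\ge10$.

Let $\Pi=\prod_l[\alpha_l,\alpha_l']$ be a rail or the cube of a level-$j$ frame. Its \emph{tube} is the set of states at distance less than $r_j$ from $\Pi$. At a state $x$ in the tube, we \emph{freeze} axis $l$ if $x_l$ is at distance less than $w_j$ from $\alpha_l$ or $\alpha'_l$.

The \emph{box} of a junction is the set of states at distance less than $w_j$ from it, where $j$ is the highest level meeting there. All three axes can be frozen only in such a box. Wherever this happens, we release one axis:
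\begin{itemize}
\item the axis of the rail that has the junction in its interior, if there is one;
\item the vertical axis otherwise.
\end{itemize}
The probability vector $a(x)$ is proportional to $\delta^4$ on frozen axes and to $1$ on the others. At hidden states we use instead $a=(\frac{1-\delta^4}2,\frac{1-\delta^4}2,\delta^4)$. The \emph{base walk} moves to $x\pm e_l$ with probability $a_l(x)/2$.

The \emph{domain} $\Omega_M$ of a module $M$ is the union of the tubes of its frame, with the output boxes removed. For the top module it is $S_N$. Below the top, modules of one level have the same base walk in their domains, up to translation. Let $p_j$ be the probability that this walk, started at the input, leaves the domain through an output box of type $B$. In groups of level-$j$ children we use the positions $t_i$ for $p=p_j$.

\paragraph*{Hidden Costs}
The \emph{reference function} $v$ is harmonic for the base walk in $S_N$. It equals $1$ on the faces $|x_2|=N$ and $0$ on the rest of the boundary. At a hidden state $o$, put $\omega_o=\Delta_2v(o)-\Delta_1v(o)$, which is nonzero by Lemma~\ref{lem:reference}. All of this is known to the algorithm.

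Every module $M$ carries a table $T_M$. Only the tables of level $0$ enter the equation. If $o$ is the hidden state of $M$, let
\[
\overline T(s)=\frac1\Sigma\int_{s-\Sigma/2}^{s+\Sigma/2}T_M(\lfloor y\rfloor)\,dy,\qquad
\phi_o(s)=20\lambda_0|\omega_o|\;\overline T\Big(\frac{s}{\lambda_0\omega_o}\Big).
\]
Set $F_o(q)=a(o)\cdot q+\phi_o(q_2-q_1)$, and $F_x(q)=a(x)\cdot q$ at all other states. The function $\phi_o$ is $\frac14$-Lipschitz and bounded by $1$, so the equation is $\nu$-elliptic with $\nu=\delta^4/3$. It is a game, since
\[
\phi_o(s)=\min_{u\in\RR}\ \max_{u'=\pm1/4}\{\phi_o(u)+u'(s-u)\}.
\]
The controller picks a real number, and the adversary picks one of two covariances. A backup depends on at most $\Sigma+2$ table entries.

\paragraph*{Valid Tables}
Number each group so that $v$ is smaller at its first terminal than at its last. The \emph{array of stage $l$ at height $h$}, for $h\equiv l\pmod2$, has entries $T_i(hW+z)$, $-W\le z<W$, where $i$ runs through the children of the stage in order. We append a dummy row $2K$. A family of tables is \emph{valid} if the following hold in every module $M$ of positive level.
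\begin{itemize}
\item[(V1)] Each child in connector $l$ has $T(z)=1$ if $\lfloor z/W\rfloor\equiv l-1\pmod 2$, and $T(z)=-1$ otherwise.
\item[(V2)] Every array is a window.
\item[(V3)] For each $h$, in all but at most $\beta G$ groups, every array at height $h$ contains a witness of sign $T_M(h)$.
\end{itemize}

\section{Analysis}\label{sec:analysis}

The first lemma is the source of the superlinear cost. The number of answers that a window withstands, per row, is proportional to $R$.

\begin{lemma}\label{lem:window}
An adversary can answer up to $Q$ adaptive queries to the entries of a window so that, at every moment, its answers extend both to a window with a positive witness and to a window with a negative witness.
\end{lemma}

An \emph{admissible walk} is the base walk with $(a_1,a_2)$ replaced at each hidden state $o$ by $(a_1-\theta_o,a_2+\theta_o)$, where $|\theta_o|\le1/4$. The next lemma says that such walks follow the rails. Here $o(1)$ refers to $\delta\to0$, uniformly in the level, in $k$ and in the $\theta_o$.

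\begin{lemma}\label{lem:routing}
Admissible walks have the following properties.
\begin{itemize}
\item[(a)] From the box of a junction in the interior of a rail, the walk reaches an end box without leaving the tube with probability $1-o(1)$. The two ends have their gambler's ruin probabilities, up to $o(1)$.
\item[(b)] Below the top level, from the box of an end $x$ of a level-$j$ terminal rail, the walk reaches an output box without visiting a hidden state or leaving the domain earlier, with probability $1-o(1)$. Type $B$ has probability $o(1)$ for direction $1$, and $1-|x_1|/N_j+o(1)$ for direction $2$.
\item[(c)] Below the top level, from any state in the cube or the input box of $M$, the walk leaves $\Omega_M$ through an output box with probability $1-o(1)$.
\item[(d)] Let $y$ be a junction in the interior of a level-$j$ rail. If $f$ is harmonic in the part of the tube within $5r_{j+1}$ of $y$, its oscillation on the box of $y$ is $o(1)$ times its oscillation on that part and its boundary.
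\end{itemize}
\end{lemma}

By the \emph{box of a node} we mean the input box of a child, or the box of the exit of a terminal. In the rest of the paper, constants in $O(\cdot)$ terms containing $\epsilon$ may depend on $m$, but not on $\rho$, $\delta$ or $k$.

\begin{lemma}\label{lem:reference}
We have $p_j\in[1/20,1/2]$. There are numbers $\gamma_M>0$, equal to $1$ for the top module, with the following properties.
\begin{itemize}
\item[(a)] The oscillation of $v$ on the cube of $M$ is at most $2\gamma_M$.
\item[(b)] For each group in $M$ there are $v_0$ and $\gamma\in[\gamma_M/3,2\gamma_M]$ such that $v=v_0+\gamma t_i/\ell+O(\epsilon\gamma_M)$ on the box of node $i$. Child $i$ has $\gamma_i=\gamma(t_{i^+}-t_{i^-})/\ell+O(\epsilon\gamma_M)$.
\item[(c)] At level $0$, let $g(x)$ be the expected number of visits of the base walk to the hidden state $o$ before it leaves $\Omega_M$. Then $|\omega_o|g\ge\gamma_M/4$ at the input.
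\end{itemize}
\end{lemma}

The central fact is that every module responds to its own table, although only the tables of level $0$ appear in the equation.

\begin{lemma}\label{lem:module}
Suppose the tables are valid, and let $z$ be a positive key of a level-$j$ module $M$. Let $U$ solve $F_x(\Delta U(x))=0$ in $\Omega_M$ with $U=z\lambda_jv$ outside. Then $E=U-z\lambda_jv$ satisfies
\[
E\ge4\lambda_j\gamma_M\ \text{ on the input box},\qquad E\ge-100L\lambda_j\gamma_M\ \text{ in }\Omega_M .
\]
For a negative key, the same inequalities hold for $-E$. For the top module, the input box means the origin.
\end{lemma}

Reading a table becomes more expensive at each level, by a factor larger than the volume ratio $\rho^3$.

\begin{lemma}\label{lem:cost}
An adversary can answer fewer than $(2\rho^3)^k$ adaptive queries to entries of the level-$0$ tables so that, for every choice of the top table, its answers extend to a valid family.
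\end{lemma}

These lemmas give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,\nu>0$ such that the following holds for infinitely many $N$. There is a family of $\nu$-elliptic equations~\eqref{eq:main} on $S_N\subset\ZZ^3$, all satisfying
\[
\|J^*\|_\infty\le10^5\qquad\text{and}\qquad|J^*(0)|\ge1,
\]
such that every deterministic algorithm that finds the sign of $J^*(0)$ for all of them makes at least $n^{1+c}$ backups on one of them.
\end{theorem}

In particular, a deterministic method that evaluates the whole residual and its Jacobian once per iteration needs $n^c$ iterations in the worst case. This is so for every preconditioner, coarse-grid correction or acceleration computed from those evaluations. Likewise, a deterministic incremental method with $n^{o(1)}$ backups per added state cannot keep its estimate within a small constant of the discrete value on all such games.

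\section{Conclusions}\label{sec:conclusions}

For uniformly elliptic equations on cubic grids, logarithmically many backups per state suffice with one player, or with two players in the plane. With two players in three dimensions, a deterministic algorithm can be forced to make polynomially many, even for constant accuracy at one state.

Several questions remain. Our adversary uses determinism in an essential way, because a random sample of the groups would reveal the majority in (V3). It is therefore open whether randomization restores nearly linear cost. We have not treated random point clouds, the refinement of one fixed game with smooth coefficients, or running time for explicitly listed finite action sets. Finally, the true exponent lies between our $1+c$ and the exponent $5/3$ of value iteration.

\begin{thebibliography}{99}\small
\bibitem{AJSS} A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, Perron--Frobenius theory in nearly linear time, SODA 2019; arXiv:1810.02348.
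\bibitem{AD} M. Akian and S. Detournay, Multigrid methods for two-player zero-sum stochastic games, \emph{Numer. Linear Algebra Appl.} 19 (2012).
\bibitem{CLY} X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, STOC 2024.
\bibitem{CT} C.-S. Chow and J. N. Tsitsiklis, The complexity of dynamic programming, \emph{J. Complexity} 5 (1989).
\bibitem{DJLPY} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity, arXiv:2208.03811.
\bibitem{EPRY} K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, ITCS 2020.
\bibitem{GGKTZ} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran and Y. P. Zhang, Newton's method and policy iterations for viscous Hamilton--Jacobi equations, arXiv:2611.15678.
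\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson, Deterministic communication vs.\ partition number, FOCS 2015.
\bibitem{HW} D. Han and J. W. L. Wan, Multigrid methods for second order Hamilton--Jacobi--Bellman and Hamilton--Jacobi--Bellman--Isaacs equations, \emph{SIAM J. Sci. Comput.} 35 (2013).
\bibitem{Hoppe} R. H. W. Hoppe, Multi-grid methods for Hamilton--Jacobi--Bellman equations, \emph{Numer. Math.} 49 (1986).
\bibitem{HKF} V. A. Huynh, S. Karaman and E. Frazzoli, An incremental sampling-based algorithm for stochastic optimal control, arXiv:1202.5544.
\bibitem{KF} S. Karaman and E. Frazzoli, Sampling-based algorithms for optimal motion planning, \emph{Int. J. Robotics Res.} 30 (2011).
\bibitem{KD} H. J. Kushner and P. Dupuis, \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.
\bibitem{MZKF} E. Mueller, M. Zhu, S. Karaman and E. Frazzoli, Anytime computation algorithms for approach-evasion differential games, preprint, 2013.
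\bibitem{Nad} N. Nadirashvili, Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators, \emph{Ann. Scuola Norm. Sup. Pisa} 24 (1997).
\bibitem{Saf} M. V. Safonov, Nonuniqueness for second-order elliptic equations with measurable coefficients, \emph{SIAM J. Math. Anal.} 30 (1999).
\bibitem{Savicky} P. Savick\'y, On determinism versus unambiguous nondeterminism for decision trees, ECCC report, 2002.
\bibitem{SS} I. Smears and E. S\"uli, Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients, \emph{SIAM J. Numer. Anal.} 52 (2014).
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Notations and Preliminaries}

For any walk $X_t$ with steps $\pm e_l$ of probability $a_l/2$, the coordinates and $|X_t|_2^2-t$ are martingales. Hence the expected time to leave a set of diameter $s\ge1$ is $O(s^2)$, whatever the ellipticity. The map $J\mapsto J+F(\Delta J)$ is monotone, and it is a contraction in the sup norm weighted by $CN^2-|x|_2^2$ for large $C$. This gives existence and uniqueness on every subdomain. The same holds after taking the maximum of the map with a given obstacle.

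In our games, if $F(\Delta U)\le0$ and $F(\Delta U')=0$, then $U-U'$ is superharmonic for some admissible walk. We also need the following estimate.

\begin{lemma}\label{lem:contain}
Let $\Pi=\prod_l[\alpha_l,\alpha_l']$ have integer corners, let $Z$ be a set of states, and let $w,\varrho>0$. Suppose that at every $x\notin Z$ at distance less than $\varrho$ from $\Pi$, we have $a_l(x)\le\eta$ whenever $x_l$ is at distance less than $w$ from $\alpha_l$ or $\alpha_l'$. Then a walk started within distance $s$ of $\Pi$ reaches distance $\varrho$ before $Z$ with probability at most
\[
C\big(s+w+\eta(\operatorname{diam}\Pi+\varrho+1)^2/w\big)/\varrho ,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\chi(t)$ be the average of $(t-i)_+$ over the integers $|i|<w$. Then $t_+\le\chi(t)\le t_++w$. The second differences of $\chi$ are at most $1/w$, and they vanish for $|t|\ge w$. The function $\sum_l[\chi(x_l-\alpha_l')+\chi(\alpha_l-x_l)]$ dominates the distance to $\Pi$ and starts below $3s+6w$. Until the walk is stopped, its expected increase per step is at most $3\eta/w$. Apply the exit time bound and Markov's inequality.
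\end{proof}

\section{Proofs of Propositions \ref{prop:plane} and \ref{prop:convex}}

For $d=2$, let $\Lambda=(\Delta_1+\Delta_2)/2$ with zero boundary values. Iterate $J\leftarrow J-\Lambda^{-1}F(\Delta J)$ from $J=0$. Successive errors satisfy
\[
\Lambda E'=(\tfrac12-a_1)(\Delta_1E-\Delta_2E),\qquad \nu\le a_1(x)\le1-\nu .
\]
The operators $\Delta_1$ and $\Delta_2$ commute and are negative definite, so $\|\Delta_1E-\Delta_2E\|_2\le2\|\Lambda E\|_2$. Thus $\|\Lambda E\|_2$ shrinks by the factor $1-2\nu$ per sweep. This norm is equivalent to the sup norm up to powers of $n$, and $\|J^*\|_\infty=O(N^2)$. Proposition~\ref{prop:plane} follows.

Now let the $F_x$ be convex, and put $\mathcal E(J)=\sum_xF_x(\Delta J(x))_+$. The exit time bound gives $J^*-J\le CN^2\mathcal E(J)$. Hence the convex function $\Phi(J)=\sum_xJ(x)+2CN^2n\,\mathcal E(J)$ satisfies
\[
\Phi(J)-\Phi(J^*)\ge\|J-J^*\|_1 .
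\]
It is a sum of $n$ terms in at most $2d+1$ variables each, with Lipschitz constants polynomial in $n$. The theorem quoted in Section~\ref{sec:easy} applies. In the concave case, replace $J$ by $-J$. \qed

\section{Proof of Lemma \ref{lem:window}}

The adversary keeps a current window, answers from it, and changes only unanswered entries. It also keeps a path $\xi$ with increments in $\{0,\pm1\}$ and a width $w$. The \emph{band} is the set of $(i,z)$ with $|z-\xi_i|\le w$. Initially all rows equal $\sigma$, $\xi=0$ and $w=W/2$. Queries come in $R$ rounds of $H/100$. At the start of each round:
\begin{itemize}
\item[(i)] $T_i(z)=\sigma(z-\xi_i)$ in the band;
\item[(ii)] at most $H/100$ entries of the band have been answered;
\item[(iii)] the averages of $\xi$ over the two halves are at most $P$ in absolute value.
\end{itemize}

Divide the rows into $2H$ \emph{phases} of $P$ rows. A phase is \emph{free} if the increments of $\xi$ vanish on it and it has no answered entry in the band. On a free phase we may insert a \emph{ramp}: we add to $\xi$ an offset that changes by $P$ or $-P$ in unit steps across the phase. If the offset is a multiple of $P$ on all other rows, then (i) is restored by rewriting the band only on the new ramps.

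We will insert at most $(R+1)W\le H/100$ ramps in total. So at most $3H/100$ phases are ever not free. Every range of $H/5$ phases therefore contains a \emph{segment} of $W$ consecutive phases, at least half of them free. Within a segment the offset can change by any multiple of $P$ of size at most $W$.

At the end of a round, take one segment among phases $0.4H$ to $0.6H$, and one among phases $1.4H$ to $1.6H$. Put $w'=w/100$. For each $\theta\in\{10w',20w',30w',40w'\}$, consider the offset that equals $\theta_1$ before the first segment, $-\theta$ between the segments, and $\theta_2$ after the second, and is monotone on each segment.

Let $s\in[0.4,0.6]$ be the fraction of the first half before its segment, and let $\bar\xi$ be the old average on that half. Take for $\theta_1$ the multiple of $P$ nearest to $((1-s)\theta-\bar\xi)/s$, and choose $\theta_2$ symmetrically. The new averages are at most $0.3P+W^2/H\le P$ in absolute value. The offsets are at most $70w'$ in absolute value, so the four candidate bands of width $w'$ lie inside the old band.

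Outside the two segments, the candidate offsets differ by at least $20w'/3-P>2w'$, so the candidate bands are disjoint there. The old band has at most $H/50$ answered entries. Hence one candidate has at most
\[
H/200+2WP(W+1)\le H/100
\]
answered entries. The adversary adopts it, and (i)--(iii) hold again.

Throughout the $R$ rounds, $w\ge3D$. At any moment, take a segment among phases $0.9H$ to $1.1H$, and add the offset $2D$ before it and $-2D$ after it. The half-averages of this offset lie in $[1.6D,2D]$ and $[-2D,-1.6D]$. Since $D=4P$, the new path plus $P/4$ is a positive witness. With the opposite offset, the new path minus $P/4$ is a negative witness. No entry with $|z|>W/2$ is ever changed. \qed

\section{Proof of Lemma \ref{lem:routing}}

We apply Lemma~\ref{lem:contain} at level $j$ with $w=w_j$, $s\le w_{j+1}$ and $\eta=\delta^4$. When $\rho\delta^2\le1$, the failure probability for a radius $\varrho\le r_j$ is $O(\delta N_j/\varrho)$. Additional freezing caused by other rails only helps. What must be checked is where a required axis has been released.

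(a) For a rail, this happens only in its end boxes. Take these for $Z$ and $\varrho=r_j$. Optional stopping for the axial coordinate gives the probabilities.

(b) The six side posts cut the side faces into rectangles. Take for $\Pi$ the rectangle that contains $x$. The rules of the cube and of the posts supply the required freezing, except in the boxes at its four corners. Take these for $Z$. Optional stopping for the horizontal coordinate determines which post is reached. Then apply (a) to that post.

(c) Take for $\Pi$ the cube, and for $Z$ the thirteen boxes where posts cross its top or bottom. From twelve of them, the walk goes to an output by (a). From the thirteenth, it goes to the upper end of the seventh post with probability $1/2+o(1)$, and otherwise, up to $o(1)$, back to the center of the cube. The expected number of repetitions is bounded, so the total failure probability is $o(1)$. A start in the input box reduces to this case by (a). Nothing about the walk inside the children was used.

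(d) Take $\varrho=\delta^{2/3}N_j$. With probability $1-o(1)$, the walk stays within $\varrho$ of the rail until it reaches one of the two cross-sections at distance $\lceil3r_{j+1}\rceil$ from $y$. Each has probability $1/2+o(1)$. It remains to compare $f$ at the point reached with $f$ at the point of the rail in the same cross-section.

Near that cross-section only the rule of the rail applies. In continuous time, the three coordinates are then independent chains of rate at most $1$. Each transversal coordinate, measured from the rail, has rate $\delta^4$ on $(-w_j,w_j)$ and rate $1$ elsewhere. Start walks from the two points, with the same axial motion. Run each pair of transversal coordinates independently until their absolute values agree, then with equal absolute values until they reach $0$, and together afterwards. The pair has merged by the time the coordinate that started away from $0$ first reaches $0$.

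This coordinate reaches $0$ before $\pm\delta^{1/3}N_j$ with probability $1-O(\delta^{1/3})$. It visits a site $t$ at most $2|t|$ times on average before reaching $0$. So the expected time to reach one of these points is
\[
O(\delta^{2/3}N_j^2+w_j^2/\delta^4)=o(r_j^2).
\]
In such a time, with probability $1-o(1)$, neither walk moves a distance $r_j/2$. Thus the walks merge inside the tube with probability $1-o(1)$, which proves (d). \qed

\section{Proof of Lemma \ref{lem:reference}}

The route from an output, or from a final end of the tree, to the box of the intended node uses at most six rails. On each, the starting point is within $O(bN_j)$ of the intended end and at distance of order $N_{j+1}$ from the other end. By Lemma~\ref{lem:routing}(a), the route fails with probability $O(b/\rho)+o(1)$. Choose $\rho$ and then $\delta$ so that this probability, and all the errors in Lemma~\ref{lem:routing} (summed along the tree), are at most $\epsilon$.

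Suppose that $p_j\in[1/20,1/2]$. By Lemma~\ref{lem:routing}(c,d), from anywhere in the box of a level-$j$ child, the base walk goes to the box of its $B$-neighbor with probability $p_j+O(\epsilon)$. It goes to that of its $A$-neighbor with probability $1-p_j+O(\epsilon)$. The ideal chain with these probabilities reaches a terminal after a number of steps whose expectation is bounded in terms of $m$. By~\eqref{eq:positions}, from the center each terminal is reached with probability $1/2+O(\epsilon)$.

From the input of the parent, the walk enters the tree with probability $0.4+O(\epsilon)$. The hubs satisfy $|x_1|\le N_{j+1}/2$. Lemma~\ref{lem:routing}(b) now shows that $p_{j+1}$ is within $O(\epsilon)$ of $[0.1,0.2]$.

At level $0$, the domain and its freezing pattern do not depend on $\delta$ once $w_1<1$. As $\delta\to0$, exit distributions and Green's functions converge to those of the absorbing chain with $\delta=0$. In that chain the arms in direction $1$ lead to type $A$, and those in direction $2$ to type $B$. Hence $p_0\to0.2$. Induction gives the bound on all $p_j$.

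For (a) and (b) we argue from the top down. We show that each module below the top has numbers $v_A\ne v_B$ such that, with $\gamma_M=|v_B-v_A|$,
\begin{equation}\label{eq:H}
\begin{gathered}
|v-v_A|\le\gamma_M/100\ \text{ and }\ |v-v_B|\le\gamma_M/100\ \text{ on the output boxes of the respective type},\\
\operatorname{osc}v\le C_1\gamma_M\ \text{ on $\Omega_M$ and its boundary},
\end{gathered}
\end{equation}
where $C_1$ depends only on $m$.

Given~\eqref{eq:H}, part (a) follows from Lemma~\ref{lem:routing}(c). By Lemma~\ref{lem:routing}(a,b), the values of $v$ at the terminals of a group are within $\gamma_M/50$ of $v_A$ and of $v_A+s(v_B-v_A)$, for some $s\ge1/2$. So they differ by some $\gamma\in[\gamma_M/3,2\gamma_M]$. In the top module $0\le v\le1$, and the terminal values are near $0$ and $1$, so both conclusions hold there too.

By Lemma~\ref{lem:routing}(d), $v$ is within $O(\epsilon\gamma_M)$ of a constant $v_i$ on the box of node $i$. These constants satisfy the linear equations~\eqref{eq:positions} up to $O(\epsilon\gamma_M)$. Since the ideal chain has bounded expected duration, $v_i=v_0+\gamma t_i/\ell+O(\epsilon\gamma_M)$. For a child, take $v_A$ and $v_B$ to be the constants of its two neighbors. Then $\gamma_i$ has the stated form, and $\gamma_i\ge c_1\gamma_M$ with $c_1>0$ depending only on $m$. Following the routes from its outputs gives~\eqref{eq:H} for the child, with $C_1=2/c_1$, when $\epsilon$ is small.

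For (c), consider again the chain with $\delta=0$. An excursion from $o$ reaches the end of its arm with probability $1/N_0$, and then never returns. So $g(o)=N_0$, and $g=0.4N_0$ at the input. Harmonic functions are linear along the arms. By~\eqref{eq:H}, $|\omega_o|\ge(0.98-o(1))\gamma_M/N_0$. This proves (c). \qed

\section{Proof of Lemma \ref{lem:module}}

We use induction on the level, and give the argument for positive keys.

At level $0$ we claim that $E=20\lambda_0|\omega_o|g$. The function $g$ is maximal at $o$, and $a(o)\cdot\Delta g(o)=-1$. Hence $|\Delta_2g(o)-\Delta_1g(o)|\le3$. For the proposed solution, the argument of $\overline T$ is therefore within $60\le\Sigma/2$ of $z$. There $\overline T=1$, so the equation holds. Both inequalities follow from $g\ge0$ and Lemma~\ref{lem:reference}(c).

Now let $M$ have level $j+1$, and let $y$ be a positive key. Put $\Theta=\lambda_{j+1}\gamma_M=W\lambda_j\gamma_M$. To have a lower bound from the start, we first let $U$ solve the obstacle problem
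\[
U=\max\big\{U+F(\Delta U),\ y\lambda_{j+1}v-100L\Theta\big\}\quad\text{in }\Omega_M,
\]
with $U=y\lambda_{j+1}v$ outside. Then $F(\Delta U)\le0$. The function $E=U-y\lambda_{j+1}v$ is at least $-100L\Theta$, and it is superharmonic away from the hidden states.

\subsection*{S1: Comparison on a group}

Fix a group. From a terminal, the walk leaves $\Omega_M$ without visiting a hidden state with probability $1-O(\epsilon)$. So $E\ge-O(\epsilon\Theta)$ on the terminal boxes.

Suppose that $yW+z$ is a positive key of child $i$, with $|z|\le14LW$. Let $U_i$ and $E_i$ be the functions of the lemma for this child and key. The difference $U-U_i$ is superharmonic for an admissible walk in the domain of the child. Outside that domain it equals $E-z\lambda_jv$, which is superharmonic along the routes. Use Lemma~\ref{lem:routing}(c), and then follow the routes to the neighbors. If $E\ge E_\pm$ on the boxes of $i^\pm$, where $|E_\pm|\le100L\Theta$, we obtain
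\begin{equation}\label{eq:gate}
E(x)\ge E_i(x)+\min_\pm\big\{E_\pm-z\lambda_j(v_{i^\pm}-v(x))\big\}-O(\epsilon\Theta)
\end{equation}
for all $x$ in the cube or the input box of the child.

Call a function $\psi$ on the nodes a \emph{profile} if its slopes on all edges are at most $14LW$ in absolute value, and if each child $i$ has a positive key $yW+z_i$, with $|z_i|\le14LW$, such that
\begin{equation}\label{eq:profile}
\psi_{i^\pm}\ge\psi_i+z_i(t_{i^\pm}-t_i)-2(t_{i^+}-t_{i^-}).
\end{equation}
Normalize $\psi$ so that the larger of its two terminal values is $0$. We claim that
\begin{equation}\label{eq:compare}
E\ge\lambda_j\gamma\,\psi_i/\ell-O(\epsilon\Theta)\quad\text{on the box of each node }i .
\end{equation}
Let $\mu$ be the minimum of $E-\lambda_j\gamma\psi_i/\ell$ over all the boxes, and suppose that $\mu<0$. If it is attained at a terminal, we are done. If it is attained at a child $i$, apply~\eqref{eq:gate} with $E_\pm=\max\{\mu+\lambda_j\gamma\psi_{i^\pm}/\ell,\,-100L\Theta\}$. The induction hypothesis, \eqref{eq:profile} and Lemma~\ref{lem:reference}(b) give
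\[
\mu\ge\mu+4\lambda_j\gamma_i-2\lambda_j\gamma_i-O(\epsilon\Theta).
\]
Since $\lambda_j\gamma_i\ge c_1\Theta/W$, this is impossible for small $\epsilon$.

\subsection*{S2: A profile for every group}

By (V1) and (V2), each connector and each stage has, in every interval of length $2W$, a key that is positive for all its children. Choose such keys $yW+z$ for the $4L+3$ pieces in order, with $z$ nondecreasing and in $[0,14LW]$. Give $\psi$ slope $z$ on the edges of the corresponding piece. The two outer edges at a stage receive the slope of that stage, and the edges at the terminals that of the adjacent connector. Every change of slope occurs at a connector node and is convex, so~\eqref{eq:profile} holds. By~\eqref{eq:compare},
\begin{equation}\label{eq:weak}
E\ge-29L\Theta\quad\text{on all node boxes of every group}.
\end{equation}
Now apply~\eqref{eq:gate} on the cube of a child, with the second inequality of the induction hypothesis:
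\[
E\ge-100L\lambda_j\gamma_i-29L\Theta-28L\Theta-\Theta\ge-60L\Theta .
\]
All hidden states of $M$ lie in these cubes. By the minimum principle, $E\ge-60L\Theta$ throughout $\Omega_M$. The obstacle is never touched, so $U$ is the true solution. This proves the second inequality of the lemma.

\subsection*{S3: A profile for most groups}

We have $T_M(h)=1$ for $|h-y|\le\Sigma$. By (V3), all but $(2\Sigma+1)\beta G$ groups have positive witnesses in all their arrays at these heights. Fix such a group. Let $h_0\in\{y,y+1\}$ be even, and put $h_l=h_0-l$ for $|l|\le L$.

Take a positive witness $\xi$ of stage $l$ at height $h_l$, and give the $i$th inner edge the slope $(h_l-y)W+\xi_i$. Then~\eqref{eq:profile} holds at the stage nodes. The slopes of the two outer edges at the stage are length-weighted averages over the two halves. Consecutive pairs of inner edges have equal total length, so these differ from the plain averages by at most $1$. Hence the left slope exceeds $(h_l-y)W$, and the right slope falls short of it, by amounts in $[D-1,3D+1]$.

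On the $W+1$ edges of connector $l$, for $-L\le l<L$, interpolate linearly from the right slope of stage $l$ to the left slope of stage $l+1$. Consecutive slopes differ by at most $1$. After adding $yW$, they lie in
\[
[(h_l-1)W+D-1,\ h_lW-D+1].
\]
By (V1), every integer within $1$ of this interval is a positive key. On the two end connectors, keep the slope constant; (V1) applies in the same way. So $\psi$ is a profile.

The slopes on connector $l$ lie between $(-l-1)W$ and $(1-l)W$, and its edges have total length $\ell/(2L+2)$. Summing over either side shows that $\psi\ge(L-2)W\ell/4$ at the center. By~\eqref{eq:compare} and $\gamma\ge\gamma_M/3$,
\begin{equation}\label{eq:strong}
E\ge L\Theta/13\quad\text{on the box of the center}.
\end{equation}

\subsection*{S4: Averaging}

From the origin of $M$, the walk follows the tree to the center of a group, with failure probability $O(\epsilon)$. Each group has probability at most $2/G$. The exceptional groups of S3 therefore have total probability at most $2(2\Sigma+1)\beta<10^{-3}$. By~\eqref{eq:weak} and~\eqref{eq:strong}, on the box of the origin,
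\[
E\ge\big(0.999/13-0.029-O(\epsilon)\big)L\Theta\ge16\Theta .
\]
This finishes the proof for the top module. In any other module, the walk from the input box reaches the box of the origin with probability $0.4+O(\epsilon)$. Otherwise, up to $O(\epsilon)$, it reaches an output box, where $E=0$. Hence $E\ge4\Theta$ on the input box.

For a negative key, reverse the inequalities and use an upper obstacle. In S2, take nonincreasing negative keys. In S3, take $h_l=h_0+l$ and negative witnesses. The keys on connector $l$ then lie in $(h_lW,(h_l+1)W)$, where its table is $-1$. All estimates are unchanged. \qed

\section{Proof of Lemma \ref{lem:cost}}

Each module $M$ of positive level answers queries to the tables of its children. Connector entries are given by (V1). Each array is handled by its own copy of the adversary of Lemma~\ref{lem:window}. For each height $h$, the module follows two rules until it has consulted $T_M(h)$.
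\begin{enumerate}
\item When one group has received $Q$ queries at height $h$, complete its arrays at that height to arbitrary windows consistent with the answers. Call the group \emph{spoiled} at $h$.
\item When all groups together have received $\lceil\beta GQ\rceil$ queries at height $h$, consult $T_M(h)$. Complete the arrays of the unspoiled groups so that they contain witnesses of this sign. This rule takes precedence if both apply.
\end{enumerate}
A consultation of $T_M$ is a query to the parent of $M$. No window adversary receives more than $Q$ queries, and at most $\beta G$ groups are spoiled at any height. Each consultation by $M$ is charged to at least $\beta GQ$ queries to its children. Since $b^3\le8m\le64LK$,
\[
\beta GQ\ \ge\ \beta\cdot\frac{\rho^3}{512\cdot64LK}\cdot\frac{RK}{100P}\ \ge\ 2\rho^3 .
\]
So fewer than $(2\rho^3)^k$ queries at level $0$ cause no consultation of the top table.

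Now choose any top table and proceed downwards. Once $T_M$ is fully specified, carry out the completion in rule 2 at every height where it has not yet been done. This specifies the tables of the children, consistently with all answers and with (V1)--(V3). \qed

\section{Proof of Theorem \ref{thm:main}}

Take all valid families whose top table equals a constant $s\in\{\pm1\}$ on $[-\Sigma,\Sigma]$, equals $1$ above this interval, and equals $-1$ below it. For the top module, $\lambda_k=\gamma_M=1$. Lemma~\ref{lem:module} with the key $0$ gives $sJ^*(0)\ge4$.

The key $z=2\Sigma+1$ is positive, and its boundary data $zv$ lie in $[0,z]$. By comparison with the corresponding solution $U$, we have $J^*\ge U-z\ge-100L-z$. The negative key $-z$ gives the opposite bound. Thus $\|J^*\|_\infty\le10^5$.

A backup can be answered with at most $\Sigma+2$ table queries. Suppose that a deterministic algorithm always stops after fewer than $(2\rho^3)^k/(\Sigma+2)$ backups. By Lemma~\ref{lem:cost}, it receives the same answers on two equations of the family with opposite $s$, so it errs on one of them. Finally, $n\le8N_0^3\rho^{3k}$. Hence
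\[
(2\rho^3)^k/(\Sigma+2)\ge n^{1+c}
\]
for any fixed $0<c<\log2/(3\log\rho)$ and all large $k$. The ellipticity constant $\nu=\delta^4/3$ does not depend on $k$. \qed

\end{document}
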